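# Steiner partition inequalities and odd rings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the dominant of the Steiner tree polytope is described by the nonnegativity and Steiner partition inequalities. Didi Biha, Kerivin and Mahjoub gave a sufficient condition on the terminals of a series–parallel graph. We give a necessary and sufficient condition for every 2-connected graph in which no subdivision of $K_4$ has three nonterminal branch nodes: the description holds if and only if the graph is not an odd ring. Graphs with cut nodes reduce to their blocks. The result covers series–parallel graphs with arbitrary terminals and all graphs with at most two nonterminal nodes. It also yields a complete characterization for quasi-bipartite graphs. The same statements hold for the Steiner connected subgraph polytope, with the upper bounds added. Finally, we show that the conjecture of the above authors on 2-trees is true if terminals may be deleted when taking minors, and false if they must be kept.

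*Keywords:* Steiner tree; Steiner connected subgraph; Partition inequality; Series–parallel graph; Quasi-bipartite graph

## 1. Introduction

Let $G=(V,E)$ be a connected graph and $S\subseteq V$ a nonempty set of *terminals*. A *Steiner tree* is a tree of $G$ containing $S$, and the nodes of $N=V\setminus S$ are the *Steiner nodes*. Finding a lightest Steiner tree for nonnegative edge weights amounts to optimizing over $\mathrm{DSTP}(G,S)$, the convex hull of the incidence vectors of Steiner trees plus $\mathbb R^E_+$. One may equally optimize over $\mathrm{SCSP}(G,S)$, the convex hull of the incidence vectors of edge sets that connect $S$.

In [3] Chopra and Rao introduce the *Steiner partition inequalities*

$$x(\delta(\pi))\ge|\pi|-1. \tag{1.1}$$

Here $\pi$ is a *Steiner partition*, that is, a partition of $V$ with a terminal in each of its $|\pi|$ classes. The set $\delta(\pi)$ consists of the edges *cut* by $\pi$, those joining different classes. Let $P(G,S)$ be the set of all $x\ge0$ satisfying (1.1). We call $(G,S)$ *exact* if $P(G,S)=\mathrm{DSTP}(G,S)$.

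Exactness holds when $S=V$ (Fulkerson [9], Chopra [2]). It fails for the odd holes and wheels of Chopra and Rao [3,4]. In [6, Theorem 5.2] Didi Biha, Kerivin and Mahjoub prove exactness for 2-edge connected series–parallel graphs with *property P*. This means that the graph can be built from an edge by duplications and subdivisions so that every terminal inserted by a subdivision has a terminal neighbour when it is inserted. They also conjecture that a 2-tree is exact unless it is contractible to an odd hole.

In this paper we replace property P by a necessary and sufficient condition, and we do so on a larger class of graphs. A *Steiner $K_4$* is a subdivision of $K_4$ three of whose branch nodes are Steiner nodes. A *ring* is obtained from a cycle of at least three Steiner nodes by replacing some of its edges with 2-connected graphs, called *beads*. Each bead contains the two ends of the edge it replaces and is otherwise disjoint from the rest of the graph. The ring is *odd* if the number of beads containing a terminal is odd and at least three.

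Our main result, Theorem 5.1, is that *a 2-connected graph without a Steiner $K_4$ is exact if and only if it is not an odd ring*. This determines all exact series–parallel graphs and settles the conjecture of [6]. We also determine all exact *quasi-bipartite* graphs, those in which no two Steiner nodes are adjacent [17].

Most related work concerns stronger relaxations with additional variables. In [10] Goemans describes the vertex-weighted Steiner tree polytope of a series–parallel graph, and in [15] Margot et al. treat 2-trees. In [11] Goemans and Myung relate such formulations to the bidirected cut relaxation. In [14] Könemann et al. strengthen (1.1) with variables for full components. In [1] Chakrabarty et al. show that hypergraphic and bidirected cut relaxations agree on quasi-bipartite graphs. In [12] Groenland et al. give a polynomial algorithm when there is no $K_4$ minor rooted at the terminals, whereas our hypothesis concerns the Steiner nodes.

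Section 2 gives two obstructions to exactness. Section 3 treats the graphs that arise as 3-connected pieces, and Section 4 gives composition procedures along two-node cuts. The main theorem and its consequences are in Section 5, and Section 6 contains concluding remarks. We end this section with notation and some elementary facts.

Parallel edges do not affect exactness, so we take graphs to be simple. A 2-connected graph has at least three nodes. A node created by contraction is a terminal if it contains a terminal. For a block $B$ of $G$, let $(B,S_B)$ be obtained by contracting all edges outside $B$.

**Lemma 1.1.**

(a) *$(G,S)$ is exact if and only if $\mathrm{SCSP}(G,S)=P(G,S)\cap[0,1]^E$.*

(b) *Exactness is preserved by contracting edges, and by deleting edges or Steiner nodes as long as the graph stays connected.*

(c) *$(G,S)$ is exact if and only if $(B,S_B)$ is exact for every block $B$.*

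**Proof.** (a) The edge sets connecting $S$ are closed under taking supersets, so $\mathrm{SCSP}=\mathrm{DSTP}\cap[0,1]^E$. It remains to see that truncating the entries of $x\in P(G,S)$ at 1 preserves (1.1). If $\pi$ cuts an edge of value 1, merge the two classes containing its ends and use induction on $|\pi|$.

(b) A point of $P$ for the smaller graph extends to a point of $P(G,S)$, with value 0 on deleted edges and $|V|$ on contracted edges. A convex combination of trees dominated by the extension yields one for the smaller graph.

(c) Necessity follows from (b). Conversely, a point of $P(G,S)$ restricts to a point of each $P(B,S_B)$, and a union of Steiner trees of the blocks connects $S$. □

We use node variables as in [10,11,15]. For $x\in\mathbb R^E$, $y\in\mathbb R^V$ and $U\subseteq V$, put

$$f(U)=y(U)-x(E(U)),$$

where $E(U)$ is the set of edges with both ends in $U$. Let $Q(G,S)$ be the polytope given by

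$$x\ge0,\quad 0\le y\le1,\quad y=1\text{ on }S,\quad f(V)=1,\quad f(U)\ge1\ \text{ whenever } U\cap S\ne\emptyset .$$

If $(x,y)$ is the incidence vector of the edges and nodes of a Steiner tree, then $f(U)$ counts the components that the tree induces on $U$. Hence $(x,y)\in Q(G,S)$. Also $x(\delta(\pi))=\sum_{U\in\pi}f(U)-f(V)$, so $(x,y)\in Q(G,S)$ implies $x\in P(G,S)$.

## 2. Obstructions to exactness

The odd hole $G_m$ of [3] is the ring obtained from a cycle of odd length $m$ by replacing every edge with a triangle whose third node is a terminal. Its failure to be exact extends to all odd rings.

**Theorem 2.1.** *An odd ring is not exact.*

**Proof.** We first simplify the ring, using Lemma 1.1(b). Contract the beads without terminals and the cycle edges that were not replaced. This leaves an odd number $m\ge3$ of beads, joined at Steiner nodes $v_1,\dots,v_m$.

Consider a bead with ends $a,b$. By 2-connectivity, its other nodes can be partitioned into connected sets, each adjacent to both $a$ and $b$, with at least two sets if $ab$ is not an edge. Contract each set, and contract into $a$ those that become Steiner nodes. If two or more terminals remain in the bead, delete the edge $ab$ if it is present. Each bead is now a triangle or a $K_{2,k}$ with $k\ge2$, and $N=\{v_1,\dots,v_m\}$.

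Give all edges weight 1. A Steiner tree omits at most one $v_i$, so the optimal trees are the spanning trees of the graphs $G-v_i$. Suppose the graph is exact. By duality, some Steiner partition with at least two classes satisfies (1.1) with equality for all optimal trees. Each class then induces a connected subgraph of each optimal tree. Consequently, a path that has both ends in a class $X$ and misses some $v_i$ lies in $X$.

It follows that a class containing two nodes of a bead contains the whole bead. The class of $v_j$ contains a terminal, hence a neighbour of $v_j$, hence a bead at $v_j$. Suppose it contains both beads at $v_j$. A path in $G-v_j$ between terminals of these two beads visits all the other $v_i$. The class would then contain every bead, which is impossible.

Thus exactly one of the two beads at each $v_j$ lies within a class. This gives a perfect matching of an odd cycle, a contradiction. □

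A Steiner $K_4$ is *loaded* if it has Steiner branch nodes $v_1,v_2,v_3$ such that each of the three subdivided edges between them contains a terminal. The next theorem extends the smallest wheel of [4].

**Theorem 2.2.** *A 2-connected graph with a loaded Steiner $K_4$ is not exact.*

**Proof.** Deleting $v_1,v_2,v_3$ from the subdivision leaves four connected sets. Enlarge them to disjoint connected sets covering the components of $G-\{v_1,v_2,v_3\}$ that they meet. Contract these four sets. Every other component is adjacent to at least two $v_i$. Contract it if it contains a terminal, and delete it otherwise.

After deleting surplus edges, we have three pairwise nonadjacent Steiner nodes $v_i$, a node $h$ whose neighbours are the three $v_i$, and a set $D$ of terminals of degree two. Each node of $D$ is adjacent to two $v_i$, and all three pairs occur.

Put $x=\frac12$ on all edges, $y=\frac12$ on the $v_i$, and $y=1$ elsewhere. Suppose $U$ contains $j$ of the $v_i$. Then

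$$f(U)=\sum_{u\in U\cap D}\Bigl(1-\tfrac12\deg_{G[U]}u\Bigr)+\begin{cases}1&\text{if }h\in U,\\ j/2&\text{otherwise.}\end{cases}$$

This gives $(x,y)\in Q$, and so $x\in P$.

Suppose $x$ dominates a convex combination of Steiner trees. The edges at a node of $D$ have total value 1, so that node is a leaf of every tree used. Each tree therefore contains two $v_i$ and joins them through $h$. But the edges at $h$ have total value $\frac32<2$. Hence the reduced graph is not exact, and Lemma 1.1(b) applies. □

## 3. Graphs with few or scattered Steiner nodes

We call $(G,S)$ *scattered* if every Steiner node $v$ has a set $R_v$ of at most three terminals that meets all paths from $v$ to other Steiner nodes. In particular, no two Steiner nodes are then adjacent.

Let $\mathcal K$ be the class of pairs $(G,S)$ that have no Steiner $K_4$ and either are scattered or have $|N|\le2$. This class is closed under deleting edges or Steiner nodes, contracting edges, and turning Steiner nodes into terminals. We show that it contains the 3-connected graphs without a Steiner $K_4$, and then that its members are exact.

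A *$k$-fan* from a node $v$ to a set $Y\not\ni v$ consists of $k$ paths from $v$ to distinct nodes of $Y$, disjoint except at $v$ and meeting $Y$ only at their ends. We use Menger's theorem and the following refinement due to Perfect [16]. If there is a 3-fan from $v$ to $Y$ and a 2-fan with ends $p,q$, then some 3-fan has $p$ and $q$ among its ends. This gives the next lemma at once.

**Lemma 3.1.** *Let $C$ be a cycle through Steiner nodes $p,q$. Let $s$ be a third Steiner node on a $p$–$q$ path that is otherwise disjoint from $C$. If there is a 3-fan from $s$ to $C$, then the graph has a Steiner $K_4$.*

**Lemma 3.2.** *If $G$ is 3-connected, has no Steiner $K_4$, and $|N|\ge3$, then $(G,S)$ is scattered.*

**Proof.** Let $s,p,q$ be distinct Steiner nodes. By Lemma 3.1, no three internally disjoint $p$–$q$ paths can include $s$. Let $\Theta$ be the union of three such paths. A fan from $s$ to $\Theta$ cannot have two ends on the same path, since that path could be rerouted through $s$. Thus there is no 4-fan, and a 3-fan avoids $p$ and $q$. By Menger's theorem, three nodes, one on each path of a 3-fan, separate $s$ from both $p$ and $q$.

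Now fix $s$ and $p$. The minimum $s$–$p$ separators have size three. Let $R_s$ be the one closest to $s$. That is, the component $A$ of $s$ in $G-R_s$ is contained in the component of $s$ for every other minimum separator, and $R_s$ is the neighbourhood of $A$. By the first paragraph, no third Steiner node $q$ lies in $A\cup R_s$. So $R_s$ is as required. □

The next proof uses uncrossing and counting, techniques familiar from [5,13]. For $(x,y)\in Q(G,S)$, call a set $U$ *tight* if it contains a terminal and $f(U)=1$. For all $U,W\subseteq V$ we have

$$f(U)+f(W)=f(U\cap W)+f(U\cup W)+x([U\setminus W,\,W\setminus U]), \tag{3.1}$$

where the brackets denote the set of edges between the two sets. So if two tight sets share a terminal, their union and intersection are tight and the last term is zero.

**Lemma 3.3.** *Let $(G,S)\in\mathcal K$, with $G$ not necessarily connected, and let $w>0$. For every $(x,y)\in Q(G,S)$ there is a Steiner tree of weight at most $wx$.*

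**Proof.** We use induction on $|N|$. If $N=\emptyset$, then $Q$ is the spanning tree polytope, by Edmonds [8]. Let $N\ne\emptyset$. We may take $(x,y)$ to be a vertex minimizing $wx$, and we delete the edges of value zero.

First, $x_{uv}\le y_v$ for every edge $uv$ with $v\in N$. If $u\in S$, this is $f(\{u,v\})\ge1$. Otherwise $N=\{u,v\}$. Suppose $x_{uv}>y_v$. Then $y_u>0$, because $f(\{t,u,v\})\ge1$ for $t\in S$. No tight set $U$ contains $u$ without $v$, because $f(U\cup\{v\})<f(U)$. We can therefore decrease $x_{uv}$ and $y_u$ by the same small amount, contradicting optimality.

If some Steiner node has $y_v=0$, delete it. If some Steiner node has $y_v=1$, then $(x,y)\in Q(G,S\cup\{v\})$. In both cases induction applies. So suppose that $0<y<1$ on $N$. We derive a contradiction. Note that $f$ is now positive on all nonempty sets, so tight sets induce connected subgraphs.

Say that two sets *cross* if they share a terminal and neither contains the other. Let $\mathcal L$ be a maximal family of tight sets without a crossing pair. Suppose a tight set $U$ crosses $L\in\mathcal L$. Every member of $\mathcal L$ is contained in $L$, contains $L$, or shares no terminal with $L$. In each case, if it crosses $U\cap L$ or $U\cup L$, then it crosses $U$. Moreover $L$ crosses neither of these two sets. By (3.1) and induction on the number of members crossed, the equation $f(U)=1$ follows from the equations of $\mathcal L$. Hence these equations determine $(x,y)$.

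Under inclusion, $\mathcal L$ is a tree with root $V$ whose leaves are the terminal singletons. If $U$ has children $U_1,\dots,U_k$, each terminal of $U$ lies in exactly one child. The system is equivalent to the equations

$$\sum_{i=1}^k f(U_i)-f(U)=k-1, \tag{3.2}$$

one for each nonleaf $U$. An edge with a terminal end occurs in exactly one of them, that of the smallest member containing the edge. Call $U$ *saturated* if no such edge occurs in its equation. Any solution of the saturated equations extends to a solution of the whole system. So the saturated equations determine $y$ and the restriction of $x$ to $E(N)$. For saturated $U$, with $X=U\cap N$ and $X_i=U_i\cap N$, equation (3.2) reduces to

$$\sum_{i=1}^k f(X_i)-f(X)=k-1. \tag{3.3}$$

If $U$ is saturated and $k\ge2$, then *each child shares at least two Steiner nodes with the other children*. To see this, let $W$ be the union of the children other than $U_i$, together with any node of $U$ that lies in no child. By (3.1),

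$$f(U_i\cap W)+x([U_i\setminus W,\,W\setminus U_i])=f(W)\ge1.$$

The second term can only come from an edge joining the two nodes of $N$. In that case the first term is zero and the second is less than 1, which is impossible. Hence $f(U_i\cap W)\ge1$, and so $|U_i\cap W|\ge2$.

*Case 1: $|N|\le2$.* An equation (3.3) with $k\ge2$ requires $N=\{p,q\}$ and says $f(N)=1$. A nontrivial equation with $k=1$ requires an edge $pq$ and says $y_p=x_{pq}$ or $y_q=x_{pq}$. There are enough equations only if $pq$ is an edge and all three hold. But then $y_p=1$, a contradiction.

*Case 2: $(G,S)$ is scattered.* Here every edge of a saturated set lies in a child, and hence so does every node. The equations with $k=1$ are trivial. The others read

$$\sum_{v\in X}(n_v(U)-1)\,y_v=k-1, \tag{3.4}$$

where $n_v(U)\ge1$ is the number of children containing $v$. Each has at least two nonzero coefficients.

In such an equation, a child containing $v$ is connected and contains another Steiner node, so it meets $R_v$. Let $r_v(U)$ be the number of children of $U$ meeting $R_v$. Since $R_v$ corresponds to at most three leaves of $\mathcal L$,

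$$\sum_{U\in\mathcal L}\max\{r_v(U)-1,0\}\le2.$$

Thus each column of the system (3.4) has sum at most 2. The system has rank $|N|$, so it has exactly $|N|$ rows, and each row and column consists of two 1's and zeros. Its matrix is the incidence matrix of a 2-regular graph on $N$, which has no parallel edges because the rows are independent.

Let $Z$ be a cycle of this graph. An edge $pq$ of $Z$ corresponds to a saturated set with exactly two children, whose intersection is $\{p,q\}$. The two sets corresponding to the edges at $v$ each contain two nodes of $R_v$. They therefore share a terminal and are nested. It follows that one set $U$ corresponding to an edge of $Z$ contains all the others. Put $H=G[U]$.

*Any two nodes of $Z$ are joined by three internally disjoint paths in $H$.* Otherwise let $Y$ be a set of at most two nodes separating them, with as few Steiner nodes as possible. Suppose $z\in Y\cap N$. One of the two components of $H-Y$ containing the given nodes, say $K$, has at most one node of $R_z$. Replacing $z$ by $R_z\cap K$ gives a separator with fewer Steiner nodes. Hence $Y\subseteq S$.

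At least two edges of $Z$ have their ends in different components of $H-Y$. For each such edge, both children of the corresponding set are connected and contain both ends, so both meet $Y$. That set is then the smallest member of $\mathcal L$ containing $Y$. This cannot hold for two different sets, and the assertion follows.

Let $U$ correspond to the edge $pq$, and let $s\ne q$ be the other neighbour of $p$ on $Z$. Name the children of $U$ so that $s\in U_1$. Three internally disjoint $s$–$p$ paths in $H$ use all nodes of $R_p$, and one of those nodes lies in $U_2$. The path through it passes through $q$. The other two paths form a cycle $C$ through $s$ and $p$.

Take three internally disjoint $q$–$s$ paths and stop each at its first node on $C$. At most one ends at $s$. Otherwise there would be four paths from $s$ to $\{p,q\}$, no two sharing a terminal, each meeting $R_s$. So we have a 3-fan from $q$ to $C$. Lemma 3.1 gives a Steiner $K_4$, a contradiction. □

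**Theorem 3.4.** *Every connected member of $\mathcal K$ is exact.*

**Proof.** We use induction on $|E|+|N|$. Let $wx\ge\tau$ define a facet of $\mathrm{DSTP}(G,S)$ other than a nonnegativity facet. Then $w\ge0$ and $\tau>0$. If $w_e=0$ for some $e$, induction applied to $G/e$ shows that the inequality is valid for $P(G,S)$.

So let $w>0$. The facet is the convex hull of the optimal trees, and every edge lies in one of them. Let $(x,y)$ be the average of their incidence vectors. A set containing a terminal is tight precisely when it induces a connected subgraph of every optimal tree. It suffices to partition $V$ into at least two tight sets, since the corresponding inequality (1.1) then defines the facet.

Suppose first that a Steiner node $v$ lies in all optimal trees. Then $wx\ge\tau$ defines a facet for $S\cup\{v\}$, and by induction it is a Steiner partition inequality for that terminal set. This partition cuts every edge and its classes are connected in all optimal trees, so the classes are singletons. Thus $N=\{v\}$, $w$ is constant, and the optimal trees are the spanning trees. Hence $G-v$ is disconnected. Take $v$ and one component of $G-v$ as one class, and the other nodes as singletons.

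We may now assume $0<y<1$ on $N$. By Lemma 3.3, $(x,y)$ minimizes $wx$ over $Q(G,S)$. Duality gives multipliers $\lambda_U\ge0$ on the tight sets and a number $M$ such that, as affine functions,

$$wx-\tau=\sum_U\lambda_U\,(f(U)-1)-M\,(f(V)-1).$$

The edge coefficients show that $M>0$. Put $\rho(U)=|U\cap S|-1$ and divide $\lambda$ by $M$. The other coefficients and the constant term give

$$\sum_{U\ni v}\lambda_U=1\quad(v\in N),\qquad \sum_U\lambda_U\,\rho(U)\le|S|-1-\tau/M. \tag{3.5}$$

Sets without Steiner nodes may be discarded. We claim that (3.5) has a nonnegative solution on tight sets for which the traces $U\cap N$ of the sets in the support form a laminar family. This is automatic if $|N|\le2$, so suppose $(G,S)$ is scattered.

The subgraph induced by a tight set has no Steiner cut node, because each Steiner node is omitted by some optimal tree and has only terminal neighbours. Both $f-1$ and $\rho$ are therefore additive over its blocks. So the blocks are tight, and replacing a set by its blocks preserves (3.5).

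Consider the solutions supported on tight sets that meet $N$ and induce an edge or a 2-connected graph. They form a nonempty compact set. Choose one that lexicographically maximizes the total weights on sets of size $|V|,|V|-1,\dots$.

Suppose $U,W$ are in its support, $v\in U\cap W\cap N$, and their traces are not nested. Each of the two sets is 2-connected and contains another Steiner node, so each contains two nodes of $R_v$. Thus they share a terminal. Then $U\cup W$ is tight and 2-connected, and $U\cap W$ is tight. Moving a small weight from $U$ and $W$ to $U\cup W$ and to the blocks of $U\cap W$ that meet $N$ contradicts our choice. This proves the claim.

The incidence matrix of a laminar family is totally unimodular. Hence some family of tight sets covers each Steiner node exactly once and has $\sum\rho(U)\le|S|-2$. Merge sets that share a terminal, and add the uncovered terminals as singletons. We obtain a partition into at least $|S|-\sum\rho(U)\ge2$ tight sets. □

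## 4. Composition along two-node cuts

In this section we describe dual solutions that can be glued along two nodes. A *network* is a connected graph $H$ with two distinguished nodes $a,b$, its *poles*, and a possibly empty set of terminals.

A class of a partition of $V(H)$ is *inner* if it contains no pole. A partition is *open* if it separates the poles, and *closed* otherwise. To *close* a partition is to merge the classes of the poles. A closed partition extends to a larger graph, attached to $H$ at the poles, by putting all new nodes in the class of the poles. Neither operation changes the inner classes or cuts a new edge.

Let $w\ge0$ be integral. A *certificate* with integer parameters $(\alpha,\gamma,\sigma_a,\sigma_b)$, where $0\le\sigma_a,\sigma_b\le\gamma$, consists of the following.

(C1) Four edge sets of $H$:

- $F_0$, of weight at most $\alpha$, joining each terminal to a pole;
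- $F_1$, of weight at most $\alpha+\gamma$, connecting both poles and all terminals;
- $F_a$, of weight at most $\alpha+\sigma_a$, joining each terminal to $b$;
- $F_b$, of weight at most $\alpha+\sigma_b$, joining each terminal to $a$.

(C2) A list of partitions of $V(H)$, repetitions allowed, such that:

- each edge $e$ is cut at most $w_e$ times;
- there are $\alpha$ inner classes in total, and each contains a terminal;
- exactly $\gamma$ partitions $\pi_1,\dots,\pi_\gamma$ are open;
- for each pole $v$ and each $i\le\sigma_v$, the class of $v$ in $\pi_i$ contains a terminal.

We say that $\pi_i$ *supplies* $v$ if $i\le\sigma_v$. The essential requirement is that the partitions supplying $a$ and those supplying $b$ form nested sets.

A network is *certifiable* if every integral $w\ge0$ has a positive integer multiple with a certificate. A certificate for $w$ gives one for every multiple of $w$ by repetition, so we scale weights without further mention. A single edge $e$ with Steiner ends has a certificate with parameters $(0,w_e,0,0)$.

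**Lemma 4.1.** *Let $H$ be the union of two edge-disjoint certifiable networks that have the same poles and no other common node. Then $H$ is certifiable. If both networks contain a terminal, then $H$ is exact.*

**Proof.** Write the parameters of the two networks with superscripts, and put

$$\alpha=\alpha^1+\alpha^2,\qquad \gamma=\min\{\gamma^1,\gamma^2\},\qquad \sigma_v=\min\{\gamma,\sigma_v^1+\sigma_v^2\}.$$

Say $\gamma=\gamma^1$. For (C1), take $F_0=F_0^1\cup F_0^2$ and $F_1=F_1^1\cup F_0^2$, and let $F_v$ be the lighter of $F_1$ and $F_v^1\cup F_v^2$.

For (C2), close the open partitions numbered above $\gamma$. We match the two remaining lists of $\gamma$ open partitions, saying that a pair supplies $v$ if one of its members does. We need exactly $\sigma_v$ pairs to supply $v$, and the sets of pairs supplying $a$ and $b$ to be nested.

If one list has a member supplying only $a$ and the other has a member supplying only $b$, match these two and use induction on $\gamma$. Otherwise we may assume that, in both lists, every member supplying $b$ also supplies $a$. Then match the $i$th member of the first list with the $(\gamma+1-i)$th member of the second. Glue matched partitions at the poles, and extend the closed partitions to $H$. This gives (C2).

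For the last assertion, let $\kappa=\min\{\sigma_a,\sigma_b\}$. Glue only the $\kappa$ pairs supplying both poles. Close and extend all other partitions separately. Since both networks contain a terminal, we obtain Steiner partitions, with $\sum(|\pi|-1)=\alpha+\kappa$. So $wx\ge\alpha+\kappa$ on $P$. One of $F_a,F_b$ connects all terminals with weight at most $\alpha+\kappa$. As $w$ was arbitrary, $H$ is exact. □

The second procedure is the one in which parity enters.

**Lemma 4.2.** *Let $H$ be the series composition, from $a$ to $b$, of*

$$L_0,\ B_1,\ L_1,\ \dots,\ B_m,\ L_m,$$

*where $m$ is odd. Suppose each $B_i$ is a certifiable network containing a terminal, and each $L_i$ is a single Steiner node or an edge with Steiner ends. Then $H$ is certifiable.*

**Proof.** Let $B_i$ have left pole $a_i$, right pole $b_i$, and parameters $(\alpha_i,\gamma_i,\gamma_i-d_i,\gamma_i-d_i')$. Let $c_i$ be the weight of $L_i$, which is zero for a node. With $d_0'=d_{m+1}=0$, put

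$$g_i=d_i'+c_i+d_{i+1}\quad(0\le i\le m),\qquad K=\sum_{i=1}^m(\alpha_i+\gamma_i)+\sum_{i=0}^m c_i,$$

$$\gamma=\max\{\gamma_1,\dots,\gamma_m,g_0,\dots,g_m\},\qquad \alpha=K-\gamma,\qquad \sigma_a=\gamma-g_0,\qquad \sigma_b=\gamma-g_m.$$

The sets $F_1$ of all the $B_i$, together with all the $L_i$, have weight at most $K$. Using $F_0$ in $B_i$ lowers this bound by $\gamma_i$. Alternatively, we can drop $L_i$ and use $F_{b_i}$ in $B_i$ and $F_{a_{i+1}}$ in $B_{i+1}$, where these networks exist. This lowers the bound by $g_i$. After any one of these changes, each terminal is still joined to $a$ or $b$. The changes at $L_0$ and $L_m$ give $F_a$ and $F_b$. Thus (C1) holds.

For (C2), extend the closed partitions of the $B_i$ to $H$. We build one further partition for each *colour* $1,\dots,\gamma$. Give the $h$th open partition of $B_i$ the colour $\gamma-\gamma_i+h$ if $i$ is odd, and the colour $\gamma_i+1-h$ if $i$ is even. In all other colours, $B_i$ forms a single class.

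Call a colour *poor* for a pole of $B_i$ if it carries an open partition of $B_i$ that does not supply this pole. In any other colour, the class of that pole contains a terminal. The poor colours form a final segment for odd $i$ and an initial segment for even $i$. There are $d_i$ of them at the left pole and $d_i'$ at the right pole.

Since $g_i\le\gamma$, the poor colours on the two sides of $L_i$ are disjoint, and at least $c_i$ colours remain. Cut $L_i$ in the $c_i$ largest remaining colours, and keep it within one class otherwise. For each colour, glue the resulting partitions along their common nodes.

For $0<i<m$, either $L_i$ is uncut and one of its sides is not poor, or it is cut and neither side is poor. If $L_0$ or $L_m$ is cut, the adjacent pole of $B_1$ or $B_m$ is not poor. Hence every inner class contains a terminal. Since $1$ and $m$ are both odd, the class of $a$ contains a terminal in the first $\sigma_a$ colours, and that of $b$ in the first $\sigma_b$ colours.

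For colour $j$, let $r_j$ count the $B_i$ carrying an open partition and the $L_i$ that are cut. The maximum defining $\gamma$ is attained, so $r_j\ge1$ for every $j$. Thus each glued partition is open, and has $r_j-1$ inner classes besides those inherited from the $B_i$. The total number of inner classes is

$$\sum_i\alpha_i+\sum_j(r_j-1)=K-\gamma=\alpha.\qquad\square$$

The next construction rearranges the dual solution associated with Kruskal's algorithm (see [2,14]).

**Lemma 4.3.** *Let $H$ be a network with nonadjacent Steiner poles. If $H-\{a,b\}$ is connected and consists of terminals, then $H$ is certifiable.*

**Proof.** Let $M$ be an integer larger than all weights. For $\theta=1,\dots,M$, let $H_\theta$ be the spanning subgraph formed by the edges of weight less than $\theta$. A *piece* is a pair $(\theta,C)$ where $C$ is a component of $H_\theta-\{a,b\}$. Its *type* is the set of poles adjacent to $C$ in $H_\theta$.

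Let $\alpha,n_a,n_b$ count the pieces of types $\emptyset,\{a\},\{b\}$. Define $\gamma$ so that the poles are disconnected in $H_\theta$ exactly for $\theta\le\gamma$. Put $\sigma_v=\min\{\gamma,n_v\}$.

By Kruskal's algorithm, the minimum weight of a spanning tree is the sum over $\theta$ of the number of components at threshold $\theta$ minus one. This weight is $\alpha$ for $H$ with its poles identified, $\alpha+\gamma$ for $H$, and $\alpha+n_v$ for $H-v$. This gives (C1).

Let $\mathcal U_\theta$ consist of the components of $H_\theta$ that contain a terminal. Sets with different indices $\theta$ are counted separately. An *$a$-set* is one containing $a$ but not $b$, and $b$-sets are defined likewise. Initially there are at most $\sigma_a$ $a$-sets.

Process the pieces $(\theta,C)$ of type $\{a\}$ in order of increasing $\theta$. To process a piece, replace the set $U\in\mathcal U_\theta$ containing $C$ by $C\cup\{a\}$ and $U\setminus C$, discarding the latter if it equals $\{a\}$. Each step raises the number of $a$-sets by zero or one, and processing all these pieces would give $n_a$ of them. Stop when there are $\sigma_a$. Do the same for $b$.

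Each terminal lies in exactly one set of each $\mathcal U_\theta$. Each edge $e$ lies within a set of $\mathcal U_\theta$ whenever $\theta>w_e$. Moreover, each set of $\mathcal U_\theta$ is contained in a set of $\mathcal U_{\theta+1}$. Indeed, a processed piece $(\theta+1,C)$ of type $\{a\}$ contains only pieces of index $\theta$ of type $\emptyset$ or $\{a\}$, and the latter were processed earlier. The same holds for $b$.

Now colour the sets with $1,\dots,M$. For $\theta>\gamma$, the set of $\mathcal U_\theta$ containing both poles gets colour $\theta$. The $a$-sets get the distinct colours $1,\dots,\sigma_a$, and the $b$-sets get $1,\dots,\sigma_b$. Colour the remaining sets in order of decreasing $\theta$, avoiding the colours of the at most $M-1$ sets of larger index that contain them.

The $M$ sets containing a terminal have distinct colours, and so do the sets containing a pole. Thus each colour gives a partition, once any missing pole is added as a singleton. Exactly the first $\gamma$ partitions are open. The inner classes are the $\alpha$ pieces of type $\emptyset$. Each edge $e$ is uncut in at least $M-w_e$ colours. This gives (C2). □

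For a network $H$, let $H^+$ be obtained by adding a new terminal $u$ adjacent to both poles.

**Lemma 4.4.** *If the pole $b$ is a terminal and $H^+$ is exact, then $H$ is certifiable.*

**Proof.** Let $\alpha$, $\alpha+\gamma$ and $\alpha+\sigma_a$ be the minimum weights of sets $F_0$, $F_1$ and $F_a$ as in (C1). Then $0\le\sigma_a\le\gamma$. Put $\sigma_b=\gamma$ and $F_b=F_1$.

Give $ua$ weight $\sigma_a$ and $ub$ weight $\gamma$. Whether a Steiner tree of $H^+$ uses $ua$, $ub$ or both, its weight is at least $\alpha+\sigma_a+\gamma$. By exactness and duality, after scaling there is a list of Steiner partitions that cuts each edge $e$ at most $w_e$ times and has

$$\sum(|\pi|-1)\ge\alpha+\sigma_a+\gamma.$$

We may assume all classes are connected: split each class into components, and successively merge those without terminals into adjacent classes with terminals. The class of $u$ is then $\{u\}$ or contains a pole.

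Let $\iota(\pi)$ count the classes avoiding $\{a,u,b\}$, and let $\kappa(\pi)$ count the cut edges among $ua,ub$. Then $|\pi|-1\le\iota(\pi)+\kappa(\pi)$. Each $\pi$ cuts at least $\iota(\pi)$ edges of $F_0$, so $\sum\iota(\pi)\le\alpha$. Also $\sum\kappa(\pi)\le\sigma_a+\gamma$. Equality therefore holds throughout.

In particular, $ua$ is cut $\sigma_a$ times, $ub$ is cut $\gamma$ times, and each partition cutting either edge separates $a$ from $b$. When $ua$ is cut, the class of $a$ contains a terminal of $H$. Restrict the partitions to $H$, number those cutting $ua$ first, and close all open partitions after the first $\gamma$. This gives (C2). □

## 5. SCSP(*G, S*) and DSTP(*G, S*) on graphs without a Steiner $K_4$

We can now prove the main result.

**Theorem 5.1.** *Let $G$ be 2-connected and suppose $(G,S)$ has no Steiner $K_4$. The following are equivalent.*

(a) *$\mathrm{DSTP}(G,S)$ is given by the nonnegativity and Steiner partition inequalities.*

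(b) *$\mathrm{SCSP}(G,S)$ is given by $0\le x\le1$ and the Steiner partition inequalities.*

(c) *$(G,S)$ is not an odd ring.*

**Proof.** By Lemma 1.1(a) and Theorem 2.1, it remains to show that (c) implies (a). Take a counterexample with $|N|$ minimum. By Theorem 3.4, $|N|\ge3$ and $(G,S)$ is not scattered.

A *separation* is a pair $(H,H')$ of edge-disjoint subgraphs, its *sides*, whose union is the graph and which share exactly two nodes, their poles. Each side must also have a further node, and such nodes are called *interior*. By 2-connectivity, a side is either 2-connected or a chain of at least two blocks from one pole to the other.

To *reduce* a side is to replace it by an edge between its poles, identifying parallel edges. After any sequence of reductions the graph is 2-connected, and the original graph contains a subdivision of it. A node set separating two nodes of the reduced graph also separates them in the original graph.

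*Claim 1. Every side with two Steiner poles contains a terminal.*

Suppose $H$, with poles $a,b$, does not. We may assume that the edge $ab$, if present, belongs to $H$. Reduce $H$ to obtain $G'$. This graph has no Steiner $K_4$. It is not an odd ring, since substituting $H$ for $ab$ would make $G$ one. Thus $G'$ is exact.

Given $x\in P(G,S)$ and $w\ge0$, let $x'_{ab}$ be the minimum $x$-capacity of an $a$–$b$ cut in $H$, and let $w'_{ab}$ be the distance from $a$ to $b$ in $H$. Keep the other coordinates. Extending partitions along a minimum cut shows that $x'\in P(G',S)$. The max-flow min-cut theorem gives $wx\ge w'x'$. So $G'$, and hence $G$, has a Steiner tree of weight at most $wx$. Then $G$ is exact, a contradiction.

*Claim 2. If a separation has a terminal pole, one of its sides has no interior Steiner node.*

Otherwise $H^+$ and $H'^+$ both have fewer Steiner nodes than $G$. They are 2-connected and have no Steiner $K_4$. If $H^+$ were an odd ring, the two added edges would lie in one bead, and replacing them by $H'$ would make $G$ an odd ring. The same applies to $H'^+$. Both graphs are therefore exact. By Lemmas 4.4 and 4.1, so is $G$, a contradiction.

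*Claim 3. Let $(H,H')$ be a separation with Steiner poles $a,b$. If at least one side is 2-connected, then $H$ is certifiable.*

We use induction on $|E(H)|$. Suppose $ab\in E(H)$ or $H-\{a,b\}$ is disconnected. Then $H$ is a parallel composition of smaller sides and possibly the edge $ab$. The complement of each smaller side is a parallel composition of $H'$ and at least one other network, so it is 2-connected. Induction and Lemma 4.1 apply.

We may thus assume that $ab\notin E(H)$ and that $H-\{a,b\}$ is connected. We distinguish three cases.

*Case 1: $H$ has a terminal cut node $t$.* Apply Claim 2 to the part of $H$ between $a$ and $t$, and to the part between $t$ and $b$, whenever these have interior nodes. Their complements have $b$ and $a$, respectively, as interior nodes. So all interior nodes of $H$ are terminals, and Lemma 4.3 applies.

*Case 2: $H$ is 2-connected.* In $H+ab$, as long as there is a separation, reduce the side not containing the edge $ab$. Its poles are never $\{a,b\}$, because $H-\{a,b\}$ is connected. The final graph is not a triangle, since its third node would be a cut node of $H$. So it is 3-connected. It has no Steiner $K_4$, because $ab$ can be replaced by a path in $H'$. Since $a$ and $b$ are adjacent in it, Lemma 3.2 shows that it has no other Steiner node.

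Every removed node is therefore interior to a side of $G$ that has a terminal pole and whose complement has $a$ or $b$ as an interior node. By Claim 2, all removed nodes are terminals. Again Lemma 4.3 applies.

*Case 3: $H$ has cut nodes, all of them Steiner nodes.* Then $H'$ is 2-connected, and $G$ is a ring with $H'$ as one bead. By Claim 1, all beads contain terminals, no two consecutive blocks of $H$ are single edges, and $H$ contains $m\ge1$ beads. Since $G$ is not an odd ring, $m$ is odd. The beads in $H$ are certifiable by induction, and Lemma 4.2 applies. This proves Claim 3.

Suppose now that no separation of $G$ has two Steiner poles. By Claim 2, we can reduce sides without interior Steiner nodes until no separation remains. The final graph contains all of $N$. It is not a triangle, since then the last reduction would have had two Steiner poles. So it is 3-connected, and it is scattered by Lemma 3.2. Then $(G,S)$ is scattered, a contradiction.

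Hence there is a separation $(H,H')$ with Steiner poles $a,b$. We can choose one with a 2-connected side. Indeed, suppose neither side is 2-connected. A cut node of $H$ and a cut node of $H'$ together separate $a$ from $b$, so all these cut nodes are Steiner nodes by Claim 2. A block of $H$ containing a terminal is then a 2-connected side with Steiner poles.

By Claims 1 and 3, both sides of the chosen separation contain terminals and are certifiable. Lemma 4.1 shows that $(G,S)$ is exact, the final contradiction. □

A series–parallel graph contains no subdivision of $K_4$ [7]. With Lemma 1.1(c), this gives the following.

**Corollary 5.2.** *If $G$ is series–parallel, then $(G,S)$ is exact if and only if no block $(B,S_B)$ is an odd ring.*

This contains Theorem 5.2 of [6]. Suppose a block is a ring with at least three beads containing terminals. Such a block remains after undoing a duplication, a subdivision by a Steiner node, or a subdivision by a terminal with a terminal neighbour. So property P excludes all these rings, whatever their parity. Corollary 5.2 shows that only the odd ones need to be excluded.

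**Corollary 5.3.** *If $(G,S)$ is quasi-bipartite, then it is exact if and only if no block $(B,S_B)$ is an odd ring or contains a Steiner $K_4$.*

**Proof.** The blocks are quasi-bipartite, and in a quasi-bipartite graph every Steiner $K_4$ is loaded. Apply Lemma 1.1(c) and Theorems 2.1, 2.2 and 5.1. □

**Corollary 5.4.** *A 2-tree fails to be exact if and only if it has a triangle $T$ of Steiner nodes such that, for each edge of $T$, some component of $G-T$ adjacent to both ends of that edge contains a terminal.*

**Proof.** A 2-tree is 2-connected, chordal and series–parallel. Each component of $G-T$ is adjacent to exactly two nodes of $T$, so a triangle as described makes $G$ an odd ring. Conversely, in an odd ring, shortest paths through the beads and the remaining cycle edges form a chordless cycle. This cycle must be a triangle, and it has the stated property. □

Conjecture 6.1 of [6] asserts that a 2-tree which is not contractible to an odd hole is exact. The answer depends on how terminals are treated.

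If nodes may be deleted even when they are terminals, the conjecture is true. In Corollary 5.4, contract one suitable component for each edge of $T$ and delete the others. The result is $G_3$ with its three terminals.

If only edges may be deleted or contracted and all terminals are carried along, the conjecture is false. Add to $G_3$ a fourth terminal adjacent to two Steiner nodes. This 2-tree on seven nodes is an odd ring, so it is not exact. Contracting any edge leaves only two Steiner nodes, and deleting edges leaves four terminals and three Steiner nodes. Hence no odd hole with its terminal set can be obtained.

## 6. Concluding remarks

We have characterized when the Steiner partition and trivial inequalities describe $\mathrm{DSTP}(G,S)$ and $\mathrm{SCSP}(G,S)$ for graphs without a Steiner $K_4$ and for quasi-bipartite graphs. In particular, they always do so when there are at most two Steiner nodes. The odd hole $G_3$ shows that this number cannot be raised.

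Our results do not give a characterization for the 2-connected graphs that have a Steiner $K_4$ but no loaded one. Both behaviours occur there, even among graphs that are not odd rings. The graph $K_5$ with two terminals is exact, by the max-flow min-cut theorem. The graph obtained from $G_3$ by joining two terminals is not exact, by Lemma 1.1(b).

We leave open whether every graph that is not exact can be reduced, by the operations of Lemma 1.1(b), to an odd ring or to a 2-connected graph with a loaded Steiner $K_4$.
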